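\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Instability of Frame-Based Wasserstein-type Distances\\ on Planar Shape Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilson, Needham, Park, Kundu and Srivastava compare Gaussian mixtures on a trivial vector bundle by writing all covariances in a global moving frame. Their formula makes sense on any bundle if the frame is allowed to be discontinuous, but the distance can then jump. We ask how small the largest jump can be made by any choice of orthonormal frames. For Gaussians of total variance one, no jump exceeds $\sqrt2$. Over a closed manifold, we prove that the optimal value is $0$ if the bundle is a sum of copies of one real line bundle. Otherwise it is at least $1$, and it equals $\sqrt2$ if the rank is odd. We then determine it exactly for the tangent bundles of all planar preshape spheres $\s^{2T-1}$ and shape spaces $\CP^{T-1}$, $T\ge2$. For $T\in\{2,4\}$, which corresponds to triangles and pentagons, it is $0$ on the sphere and $1$ on the shape space. For every other $T$, every choice of frames on either space has the worst possible jump, $\sqrt2$.
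\end{abstract}

\section{Introduction}

Covariances estimated at different points of a manifold act on different tangent spaces, and these spaces must be related before the covariances can be compared. Wilson, Needham, Park, Kundu and Srivastava~\cite{W} do this with a global moving frame. On a trivial vector bundle, they obtain a Wasserstein-type distance between Gaussian mixtures which reduces to a linear program with closed-form costs, extending the Euclidean distance of~\cite{CGT,DD}. Their experiments take place on $\s^2$, the shape space of triangles, and on the preshape sphere $\s^{2T-1}$ of contours sampled at $T$ points. Since most spheres are not parallelizable, they remove a point, which generic data avoid. They report examples on $\s^2$ in which the distance depends little on the frame.

This paper determines how far that construction can be improved by a better choice of frames. The frame on the punctured sphere is singular at the puncture, and one could hope to replace this singularity by many mild seams, or to adapt the frames to the data. We therefore allow a completely arbitrary orthonormal frame in each fiber. Three issues arise.

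\begin{enumerate}
\item {\bf Measuring Discontinuity}: We define the \emph{instability} $\iota(F)$ of a frame field $F$ as the largest limiting distance between two Gaussians whose parameters converge to the same Gaussian of total variance one. Its infimum over $F$ is the instability $\iota$ of the bundle. This is a modulus of discontinuity in the sense of Dubins and Schwarz~\cite{DS}. Such moduli have been bounded for odd functions and for injections, using Vietoris--Rips complexes~\cite{Poly,QD}. For frames, the classical parallelizability theorems~\cite{BM} rule out continuity but give no constant, and the impossibility results for canonicalization in~\cite{DLS} are also qualitative. Das and Sn\'a\v{s}el~\cite{DaS}, who discuss the distance of~\cite{W}, give lower bounds in terms of curvature for a different quantity, the ambiguity of a mean computed by parallel transport.

\item {\bf Sign Ambiguity}: A centered Gaussian does not distinguish a frame from its negative. Two nearby frames can be averaged after aligning their signs, but three frames need not admit a consistent alignment. This first happens at the angle $\pi/3$, the threshold that also governs the filling radius and the Vietoris--Rips thickenings of real projective spaces~\cite{Katz,AHP}. Below it, averaging reconstructs the bundle, in the spirit of the approximate vector bundles of Scoccola and Perea~\cite{SP}.

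\item {\bf Large Jumps}: Most of the work concerns angles between $\pi/3$ and $\pi/2$, where averaging fails. The inconsistent triples form a two-graph in the sense of~\cite{Seidel}, and we show that its structure is severely restricted. In rank $2$ modulo $4$ it is circular, as suggested by a theorem of Frankl and F\"uredi~\cite{FF} on $3$-graphs in which any four vertices span zero or two edges. We turn this into an explicit family of bundle maps, to which $K$-theory applies.
\end{enumerate}

\noindent The results are as follows.
\begin{enumerate}
\item For a bundle over a closed manifold, $\iota=0$ exactly when the bundle is a sum of copies of one real line bundle. Otherwise $\iota\ge1$, and in odd rank $\iota$ takes the largest possible value, $\sqrt2$ (Theorem~\ref{thm:gap}). In even rank at least four, we give necessary conditions for $\iota<\sqrt2$ (Theorems~\ref{thm:0mod4} and~\ref{thm:2mod4}).

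\item We compute $\iota$ for the tangent bundle of every planar preshape sphere and shape space (Theorem~\ref{thm:main}):
\begin{center}
\begin{tabular}{l|c|c}
 & $T=2,4$ & $T=3$ or $T\ge5$\\ \hline
preshape sphere $\s^{2T-1}$ & $0$ & $\sqrt2$\\
shape space $\s^{2T-1}/SO(2)=\CP^{T-1}$ & $1$ & $\sqrt2$
\end{tabular}
\end{center}
Every value is attained. The punctured-sphere frame of~\cite{W} has instability $\sqrt2$. It can thus be improved on $\s^2$, $\s^3$ and $\s^7$, but on no other preshape sphere.

\item For $T\notin\{2,4\}$, the obstruction persists on every sufficiently dense finite set of basepoints, even if the frames are chosen with knowledge of that set (Corollary~\ref{cor:finite}).
\end{enumerate}
To our knowledge, none of the nonzero values in the table was previously known.

Section~\ref{sec:background} recalls the distance and the topological results that we use. Section~\ref{sec:theory} proves the lower bounds for general bundles, and Section~\ref{sec:shapes} treats shape spaces. Section~\ref{sec:conclusion} discusses the scope of the results.

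\section{Background on Frames and Distances}\label{sec:background}

Throughout, $\cM$ is a closed connected Riemannian manifold, and $\cE\to\cM$ is a real vector bundle of rank $d\ge1$ with an inner product on its fibers. We write $\ii=\sqrt{-1}$, and $\inner{\cdot}{\cdot}$ always denotes a real inner product.

\subsection{The Mixture Wasserstein Distance}

Let $N_\cE(m,\Sigma)$ be the centered Gaussian measure on the fiber $\cE_m$ with covariance operator $\Sigma$. We allow $\Sigma$ to be semidefinite, and call $\tr\Sigma$ the \emph{total variance}. The $2$-Wasserstein distance between centered Gaussians on $\R^d$ is the continuous function $B$ of their covariances given by
\[
B(\Sigma_0,\Sigma_1)^2=\tr\Big(\Sigma_0+\Sigma_1-2\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\big)^{1/2}\Big).
\]
In particular, $B(uu^\top,vv^\top)^2=2-2|\inner uv|$ for unit vectors $u,v$.

\begin{definition}
A \emph{frame} at $m$ is a linear isometry $\R^d\to\cE_m$. A \emph{frame field} $F$ is a choice of a frame $F_m$ at every $m\in\cM$, with no regularity assumed.
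\end{definition}

For Gaussians $\eta_i=N_\cE(m_i,\Sigma_i)$ and mixtures $\mu_i=\sum_kw_i^k\eta_i^k$, set
\begin{align}
W_F(\eta_0,\eta_1)^2&=d_\cM(m_0,m_1)^2+B\big(F_{m_0}^{-1}\Sigma_0F_{m_0},\,F_{m_1}^{-1}\Sigma_1F_{m_1}\big)^2,\label{eq:W}\\
MW_F(\mu_0,\mu_1)^2&=\min_{\pi\in\Pi(w_0,w_1)}\sum_{k,\ell}\pi_{k\ell}\,W_F(\eta_0^k,\eta_1^\ell)^2,\nonumber
\end{align}
where $\Pi(w_0,w_1)$ is the set of couplings of the weights. For smooth $F$, this is the distance of~\cite{W} associated to the trivialization $F^{-1}$. On single Gaussians, $MW_F=W_F$.

\subsection{Topological Tools}

We use standard facts about characteristic classes and obstruction theory~\cite{MS,Steenrod}, together with the following results.

\begin{proposition}[\cite{BM}]\label{prop:BM}
For $n\ge1$, the sphere $\s^n$ is parallelizable if and only if $n\in\{1,3,7\}$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 7.4]{Adams}}]\label{prop:Adams}
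Let $\lambda$ be the tautological line bundle on $\RP^r$. Then $\lambda-1\in\widetilde{KO}(\RP^r)$ satisfies $(\lambda-1)^2=-2(\lambda-1)$ and has order $2^{\phi(r)}$, where $\phi(r)$ counts the integers in $[1,r]$ congruent to $0,1,2$ or $4$ modulo $8$.
\end{proposition}

\begin{proposition}[\cite{Thomas}]\label{prop:spin}
There is a class $\frac12p_1\in H^4(B\mathrm{Spin};\Z)$ whose double is $p_1$ and whose reduction modulo $2$ is $w_4$.
\end{proposition}

The class $\frac12p_1$ vanishes on a stably trivial bundle with any spin structure. Indeed, the classifying map then factors through the fiber $\RP^\infty$ of $B\mathrm{Spin}\to BSO$. The class $w_4$ vanishes on this fiber, and reduction modulo $2$ is injective on $H^4(\RP^\infty;\Z)$.

\section{Instability of Frame Fields on Vector Bundles}\label{sec:theory}

\subsection{Preliminaries on Instability}

\begin{definition}
The \emph{instability} of a frame field $F$ is
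\[
\iota(F)=\sup\ \limsup_{k\to\infty}W_F(\eta_k,\eta_k').
\]
The supremum is over all pairs of sequences of Gaussians whose parameters converge, in the bundle of symmetric operators on $\cE$, to a common limit $(m,\Sigma)$ with $\tr\Sigma=1$. We set $\iota(\cE)=\inf_F\iota(F)$ and $\iota(\cM)=\iota(T\cM)$.
\end{definition}

\paragraph{Limit Frames}
A \emph{limit frame} of $F$ at $m$ is a limit of frames $F_{m_k}$ with $m_k\to m$, constant sequences being allowed. For frames $A,A'$ at the same point, let
\[
c(A,A')=\min_{\|v\|=1}|\inner{Av}{A'v}|.
\]
If $c(A,A')>0$, then $\inner{Av}{A'v}$ has the same sign for all $v\neq0$, since $\RP^{d-1}$ is connected.

\begin{lemma}\label{lem:angle}
We have $\iota(F)^2=2-2\min c(A,A')$, where the minimum is over all pairs of limit frames of $F$ at a common point. In particular, $\iota(F)\le\sqrt2$.
\end{lemma}

\begin{proof}
The set of such pairs is compact, so the minimum exists. By passing to subsequences, we see that $\iota(F)$ is the supremum of $B(A^{-1}\Sigma A,A'^{-1}\Sigma A')$ over these pairs and over $\Sigma$ of trace one. Fix a pair and write $c=c(A,A')$.

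Let $X\sim N_\cE(m,\Sigma)$. If $c>0$, let $s$ be the sign of $\inner{Av}{A'v}$. The coupling $(A^{-1}X,sA'^{-1}X)$ has cost at most $2-2c$, because $\inner{A^{-1}w}{A'^{-1}w}=\inner{Av}{A'v}$ for $w=Av$. If $c=0$, the independent coupling has cost $2$. Thus $B^2\le2-2c$ in both cases. Equality holds for $\Sigma=ww^\top$, where $w=Av$ and $v$ attains the minimum defining $c$.
\end{proof}

\begin{remark}
By continuity of $B$, the value of $\iota(F)$ is the same if only positive definite covariances are admitted, as in~\cite{W}. It also controls mixtures. If the weights and components of $\mu_k$ and $\mu'_k$ converge to those of $\sum_jw^jN_\cE(m^j,\Sigma^j)$, then matching corresponding components gives $\limsup_k MW_F(\mu_k,\mu_k')^2\le\iota(F)^2\sum_jw^j\tr\Sigma^j$.
\end{remark}

\begin{example}\label{ex:puncture}
On $\s^n$, $n\ge2$, the frame field of~\cite{W} is obtained by parallel transport of a frame $F_p$ along geodesics from $p$. Its limit frames at $-p$ include $R_uF_p$ for every unit vector $u\perp p$, where $R_u$ is the reflection in $u^\perp$. If $u$ and $u'$ make an angle $\pi/4$, then $R_uR_{u'}$ rotates their plane by $\pi/2$. Hence $\iota(F)=\sqrt2$.
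\end{example}

\paragraph{Atlases}
For $0\le\gamma<1$, a \emph{$\gamma$-atlas} is a finite open cover of $\cM$, with a continuous frame field $A_a$ on each member, such that $c(A_a,A_b)>\gamma$ on all overlaps.

\begin{lemma}\label{lem:atlas}
The bundle $\cE$ has a $\gamma$-atlas if and only if $\iota(\cE)^2<2-2\gamma$.
\end{lemma}

\begin{proof}
Suppose $\iota(F)^2<2-2\gamma$, and fix a metric connection. Extend each $F_x$ to a frame field $A_x$ on the open ball of radius $r$ about $x$, by radial parallel transport. For small $r$, we have $c(A_x,A_{x'})>\gamma$ on all overlaps. Otherwise, letting $r\to0$ along a subsequence would produce two limit frames at one point with $c\le\gamma$, contrary to Lemma~\ref{lem:angle}. Now take a finite subcover.

Conversely, shrink the cover of a $\gamma$-atlas to a closed cover $\{C_a\}$, and put $F_m=A_a(m)$ for some $a$ with $m\in C_a$. Every limit frame at $m$ is of the form $A_b(m)$ with $m\in C_b$, so Lemma~\ref{lem:angle} applies.
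\end{proof}

\paragraph{Odd Triangles}
Call two frames at the same point \emph{acute} if $\inner{Av}{A'v}>0$ for all $v\ne0$. We will repeatedly use the following observation:
\begin{quote}
$(*)$ If several frames are all acute with one frame, then every combination of them with nonnegative coefficients, not all zero, is invertible.
\end{quote}

Given a $0$-atlas, triangulate $\cM$ so finely that the closed star of each vertex $i$ lies in a member of the cover. Write $A_i$ for the frame field of that member, and $t_i$ for the barycentric coordinate of $i$. The \emph{support} of a point is the set of vertices with $t_i>0$. For vertices $i,j$ of a common simplex, there is a unique sign $s_{ij}$ such that $A_i$ and $s_{ij}A_j$ are acute on every closed simplex containing $i$ and $j$. In particular, $s_{ii}=1$.

A triangle $ijk$ is \emph{odd} if $s_{ij}s_{jk}s_{ki}=-1$, and \emph{even} otherwise. Replacing an $A_i$ by $-A_i$, which we call \emph{switching}, does not affect this. Every tetrahedron has an even number of odd faces, since each of its edges lies in two faces.

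\subsection{A Gap Theorem}

\begin{theorem}\label{thm:gap}
If $\cE\cong L^{\oplus d}$ for a real line bundle $L$, then some frame field has $\iota(F)=0$. Otherwise $\iota(\cE)\ge1$, and if moreover $d$ is odd, then $\iota(\cE)=\sqrt2$.
\end{theorem}

\begin{proof}
An isomorphism $L^{\oplus d}\to\cE$ can be made isometric by polar decomposition. Any choice of unit vectors in $L$ then gives a frame field whose limit frames at each point agree up to sign, so $\iota(F)=0$.

Now suppose that $\iota(\cE)<1$, or that $d$ is odd and $\iota(\cE)<\sqrt2$. Lemma~\ref{lem:atlas} gives a $\frac12$-atlas in the first case and a $0$-atlas in the second. We claim that there is no odd triangle. If $ijk$ is odd, we can switch so that $s_{ij}=s_{jk}=s_{ki}=-1$. In the first case, a unit vector $v$ would satisfy
\[
\|A_iv+A_jv+A_kv\|^2<3-6\cdot\tfrac12=0.
\]
In the second case, $A_i^{-1}A_j$ has a real eigenvector $v$, and necessarily $A_jv=-A_iv$. But then $A_kv$ cannot have negative inner product with both $A_iv$ and $A_jv$. This proves the claim.

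By $(*)$, the map $X_j=\sum_it_is_{ij}A_i$ trivializes $\cE$ over $\{t_j>0\}$. Since all triangles are even, $X_j=s_{jk}X_k$ on overlaps. Hence $\cE\cong L^{\oplus d}$, where $L$ has transition functions $s_{jk}$.
\end{proof}

\begin{example}
The tangent bundle of $\s^1\times\RP^2$ is the pullback of $\R\oplus T\RP^2\cong\lambda^{\oplus3}$. This manifold is not orientable, hence not parallelizable, yet it has instability zero.
\end{example}

\subsection{Bundles of Even Rank}

In this subsection, $d\ge4$ is even and $\iota(\cE)<\sqrt2$. Fix a $0$-atlas and a triangulation as above. Odd triangles can now occur, and we study them through an obstruction cocycle.

\paragraph{The Obstruction Cocycle}
Acute frames induce the same orientation by $(*)$, and $\det(-I)=1$. So the $A_i$ define an orientation of $\cE$. Let $\mathcal P$ be the bundle of orientation-preserving isomorphisms $\R^d\to\cE_m$, taken modulo sign. It is a principal bundle for the connected group $G=GL^+(d)/\{\pm I\}$. The group $\Gamma=\pi_1(G)$ is the center of $\mathrm{Spin}(d)$, so
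\[
\Gamma\cong\Z/2\oplus\Z/2\quad\text{if } d\equiv0\bmod4,\qquad\qquad \Gamma\cong\Z/4\quad\text{if } d\equiv2\bmod4.
\]
It contains $\pi_1(GL^+(d))=\{0,\omega\}$. Every loop in a fiber of $\mathcal P$ has a class in $\Gamma$. This class lies outside $\{0,\omega\}$ if the loop comes from a path joining some $A$ to $-A$.

The formula $\pm(t_iA_i+s_{ij}t_jA_j)$ on each edge $ij$ defines a section of $\mathcal P$ over the $1$-skeleton. Let $\kappa$ be its obstruction cocycle, an alternating $2$-cocycle with values in $\Gamma$. Explicitly, $\kappa(ijk)$ is the class of the loop through $\pm A_i,\pm A_j,\pm A_k$ formed by these segments, where the three frames may be evaluated at any one point of any simplex containing $ijk$. The primary obstruction to a section of the oriented frame bundle is $w_2(\cE)$. By naturality,
\begin{equation}\label{eq:w2}
[\kappa]\ \text{ is the image of }\ w_2(\cE)\ \text{ under }\ \Z/2=\{0,\omega\}\subset\Gamma.
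\end{equation}

\begin{lemma}\label{lem:kappa}
If $ijk$ is even, then $\kappa(ijk)=0$. If it is odd, then $\kappa(ijk)\notin\{0,\omega\}$. If $ijk$ and $ijl$ are odd faces of one simplex, then $\kappa(ijk)=\kappa(ijl)$.
\end{lemma}

\begin{proof}
Switching does not change the section, so assume $s_{ij}=s_{jk}=1$. If the triangle is even, the convex hull of $A_i,A_j,A_k$ fills the loop, by $(*)$.

If it is odd, the loop comes from the polygonal path $A_i,A_j,A_k,-A_i$. The last three frames are all acute with $A_k$. By $(*)$, the path can be deformed through isomorphisms to the polygonal path $A_i,A_j,-A_i$. In terms of the original signs, $\kappa(ijk)$ is therefore the class of
\[
\theta\mapsto\pm(\cos\theta\,A_i+s_{ij}\sin\theta\,A_j),\qquad 0\le\theta\le\pi,
\]
which does not involve $k$.
\end{proof}

\paragraph{Rank Divisible by Four}

\begin{theorem}\label{thm:0mod4}
If $d\equiv0\bmod4$ and $\iota(\cE)<\sqrt2$, then $w_2(\cE)^2=0$.
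\end{theorem}

\begin{proof}
Write $\Gamma=\{0,z_1,z_2,\omega\}$, so that $\omega=z_1+z_2$, and write $\kappa=a_1z_1+a_2z_2$. By~\eqref{eq:w2}, the $\Z/2$-cocycles $a_1$ and $a_2$ both represent $w_2(\cE)$. By Lemma~\ref{lem:kappa}, $a_r$ is the indicator function of the odd triangles with $\kappa=z_r$. It suffices to show that two odd faces $xij$ and $xkl$ of a $4$-simplex have the same value of $\kappa$, since then $a_1\cup a_2$ is the zero cochain.

The order of the vertices is irrelevant here, as $2\Gamma=0$. By Lemma~\ref{lem:kappa}, we need only join the two faces by a chain of odd faces in which consecutive ones share an edge. If one of $xik,xil,xjk,xjl$ is odd, it shares an edge with both. Otherwise, counting the odd faces of the tetrahedra $xijk$ and $xikl$ shows that $ijk$ and $ikl$ are odd, and $xij,ijk,ikl,xkl$ is such a chain.
\end{proof}

\paragraph{Rank Two Modulo Four}

\begin{theorem}\label{thm:2mod4}
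Suppose that $d\equiv2\bmod4$, $d\ge6$ and $\iota(\cE)<\sqrt2$. Then there are a complex line bundle $H\to\cM$, a smooth section of $H^{\otimes2}$ transverse to zero with zero set $Z$, and an open set $V\supset Z$, such that:
\begin{enumerate}
\item[(a)] $\cE\cong H^{\oplus d/2}$ over $\cM\setminus Z$, as real bundles;
\item[(b)] over $V$, there is a real-linear bundle map $\Psi:H\to\mathrm{Hom}(\R^d,\cE)$ which sends every nonzero vector to an isomorphism;
\item[(c)] if $w_2(\cE)=0$, then $2c_1(H)\in4H^2(\cM;\Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an integer cocycle.} Identify $\Gamma$ with $\Z/4$. By Lemma~\ref{lem:kappa}, $\kappa$ lifts to an alternating cochain $y$ which is $0$ on even triangles and $\pm1$ on odd ones. We set $y(ijk)=0$ if an index is repeated. The same lemma gives:
\begin{quote}
$(**)$ For fixed vertices $i,j$ of a simplex, the nonzero values of $y(ijk)$, as $k$ ranges over that simplex, are all equal.
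\end{quote}
No tetrahedron $0123$ has four odd faces, since $(**)$ would give
\[
y(123)=y(120)=y(012)=y(013)=y(130)=y(132)=-y(123).
\]
Thus $|\delta y|<4$. As $\delta y\equiv0\bmod4$, the cochain $y$ is an integer cocycle.

\emph{Step 2: the line bundle.} On $\{t_it_j>0\}$, put $\alpha_{ij}=\sum_kt_k\,y(ijk)$. Then $\alpha_{ji}=-\alpha_{ij}$, and $\delta y=0$ gives
\begin{equation}\label{eq:alpha}
\alpha_{ij}+\alpha_{jk}+\alpha_{ki}=y(ijk).
\end{equation}
Since $(-1)^{y(ijk)}=s_{ij}s_{jk}s_{ki}$, the functions $s_{ij}e^{\pi\ii\alpha_{ij}}$ satisfy the cocycle condition. They define a Hermitian line bundle $H$, with unit sections $\rho_i$ over $\{t_i>0\}$ satisfying
\begin{equation}\label{eq:rho}
\rho_j=s_{ij}e^{\pi\ii\alpha_{ij}}\rho_i .
\end{equation}
The transition functions of $H^{\otimes2}$ are $e^{2\pi\ii\alpha_{ij}}$, so $2c_1(H)=\pm[y]$ by~\eqref{eq:alpha}. If $w_2(\cE)=0$, then $[y]$ vanishes modulo $4$ by~\eqref{eq:w2}. This proves (c).

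\emph{Step 3: the bundle map.} Define a continuous real-linear bundle map over all of $\cM$ by
\[
\Psi(\rho)=\sum_jt_j\inner{\rho}{\rho_j}A_j .
\]
Fix a point $m$ with support $\Delta$, and a unit vector $\rho\in H_m$. We claim that \emph{$\Psi(\rho)$ is invertible unless $\rho$ is orthogonal to $\rho_j$ for every $j\in\Delta$.}

Switching $A_j$ and negating $\rho_j$ at the same time preserves $\Psi$, $y$, $\alpha$ and~\eqref{eq:rho}. So we may assume that $\rho_j=e^{\pi\ii\beta_j}\rho$ with $|\beta_j|\le\frac12$ for all $j\in\Delta$. Then $\Psi(\rho)$ is a positive combination of the $A_j$ with $j$ in the set $I=\{j\in\Delta:|\beta_j|<\frac12\}$, which we assume is nonempty.

For $i,j\in\Delta$, let $n_{ij}=\beta_j-\beta_i-\alpha_{ij}$. By~\eqref{eq:rho}, this is an integer and $s_{ij}=(-1)^{n_{ij}}$. By~\eqref{eq:alpha},
\[
n_{kj}-n_{ki}=n_{ij}+y(ijk),\qquad\text{and hence}\qquad\sum_{k\in\Delta}t_k(n_{kj}-n_{ki})=\beta_j-\beta_i .
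\]
Suppose $i,j\in I$ and $\beta_i\le\beta_j$. By $(**)$, the integers $n_{kj}-n_{ki}$, $k\in\Delta$, take either one value or two consecutive values. Their average with the positive weights $t_k$ lies in $[0,1)$. Therefore all of them are nonnegative, and at least one is zero.

Let $p,q\in I$ minimize and maximize $\beta$ on $I$, and choose $k\in\Delta$ with $n_{kp}=n_{kq}$. For every $j\in I$ we have $n_{kp}\le n_{kj}\le n_{kq}$, so $s_{kj}=s_{kp}$. Thus every $A_j$ with $j\in I$ is acute with $s_{kp}A_k$, and the claim follows from $(*)$.

Let $V$ be the open set of points whose support contains an odd triangle. If $ijk$ is such a triangle, then $(**)$ gives $0<t_k\le|\alpha_{ij}|\le1-t_i-t_j<1$. By~\eqref{eq:rho}, the vectors $\rho_i$ and $\rho_j$ span $H_m$ over $\R$. The claim now gives (b).

\emph{Step 4: the submanifold.} Consider the continuous section $\tau=\sum_jt_j\,\rho_j\otimes\rho_j$ of $H^{\otimes2}$. At a point outside $V$, all $\alpha_{ij}$ vanish, so the $\rho_j$ agree up to sign and $\tau=\rho_j\otimes\rho_j$. Give $H$ a smooth structure, and choose a smooth section $\tau'$ transverse to zero with $\|\tau'-\tau\|<1$. Its zero set $Z$ lies in $V$.

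Over $\cM\setminus Z$, the vectors $\rho$ for which $\rho\otimes\rho$ is a nonnegative multiple of $\tau'$ form a real line bundle $L\subset H$. Outside $V$, the line $L_m$ is not orthogonal to $\rho_j$, because $\tau'$ is not a negative multiple of $\tau$. By the claim and (b), $\Psi$ induces an isomorphism $L\otimes\R^d\to\cE$ over all of $\cM\setminus Z$. Since $H=L\oplus\ii L\cong L^{\oplus2}$ there, (a) follows.
\end{proof}

\section{Applications to Planar Shape Spaces}\label{sec:shapes}

In~\cite{W}, a contour sampled at $T$ points is represented in the preshape sphere $\s^{2T-1}\subset\C^T$, and its shape is a point of $\s^{2T-1}/SO(2)=\CP^{T-1}$. These are also Kendall's preshape and shape spaces of $T+1$ labeled points in the plane~\cite{Kendall}. Let $h$ be the standard generator of $H^2(\CP^n;\Z)$. Since $T\CP^n\oplus\C\cong\mathcal O(1)^{\oplus(n+1)}$, the tangent bundle has
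\[
w_2=(n+1)h\bmod 2,\qquad p_1=(n+1)h^2,\qquad e=(n+1)h^n .
\]

\subsection{Triangles and Pentagons}

We first construct good frames on $\CP^1=\s^2$ and on $\CP^3$. The construction starts from defects of index $\frac12$, familiar from nematic textures on a sphere~\cite{LP}, and spreads each defect over three seams.

\begin{lemma}\label{lem:line}
Let $H\to\s^2$ be a Hermitian line bundle. There is a choice of unit vectors $\rho(x)\in H_x$, continuous near some point $x_0$, such that any two limit values $\rho,\rho'$ at a common point satisfy $|\inner{\rho}{\rho'}|\ge\frac12$.
\end{lemma}

\begin{proof}
Take a smooth section $\tau$ of $H^{\otimes2}$ transverse to zero. Near each zero, write $\tau=\zeta\,b\otimes b$ with $b$ a smooth unit section. Then $\zeta=re^{\ii\theta}$ is a local coordinate. After multiplying $\tau$ by a large constant, we have disjoint coordinate discs $\{r\le1\}$ about the zeros.

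Outside these discs, choose $\rho$ with $\rho\otimes\rho=\tau/\|\tau\|$, continuously near some point $x_0$. Inside a disc, let $\hat\theta$ be a multiple of $2\pi/3$ nearest to $\theta$, and set
\[
\rho=\pm\exp\Big(\tfrac{\ii}{2}\big(r\theta+(1-r)\hat\theta\big)\Big)\,b,
\]
with $\rho=b$ at the center. Up to sign, $\rho$ is continuous except along three radii of each disc, where it jumps by the angle $(1-r)\pi/3$. Its limit values at a center are of the form $\pm e^{\pi\ii k/3}b$ with $k\in\Z$. The bound holds in each case.
\end{proof}

\begin{proposition}\label{prop:upper}
Each of $T\CP^1$ and $T\CP^3$ has a frame field with $\iota(F)\le1$.
\end{proposition}

\begin{proof}
For $\CP^1$, apply Lemma~\ref{lem:line} to $H=T\CP^1$ and use the frames $(\rho,\ii\rho)$. For two such frames, $c=|\inner{\rho}{\rho'}|$, so Lemma~\ref{lem:angle} gives the bound. For $\CP^3$, we build a bundle $\cE'$ with a good frame field and then identify it with the tangent bundle.

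Regard $\C^4$ as $\mathbb H^2$, with $\C$ acting on the right. The map $(q,[\xi])\mapsto[\xi:q\xi]$ identifies $\mathbb H\times\CP^1$ with an open subset of $\CP^3$. Let $Z=\s^2\times\CP^1$, where $\s^2\subset\mathbb H$ is a round sphere, and let $f:Z\to\CP^3$ be the inclusion. Then $Z$ has a closed tubular neighborhood $Z\times D^2$. The class $u_2=f^*h$ is a generator coming from the second factor, since $\{0\}\times\CP^1$ is a projective line. Let $u_1$ be the generator from the first factor with $\int_Zu_1u_2=1$.

Let $Q\to Z$ be the sum of three Hermitian line bundles with first Chern classes $2u_1$, $2u_2$ and $0$. As a real bundle, $Q$ is the sum of the pullbacks of $T\s^2\oplus\R$ from the two factors. So it has a continuous real frame field $\Theta_z:\R^6\to Q_z$. Let $H\to\s^2$ have first Chern class the positive generator $g$, and take $\rho$ and $x_0$ from Lemma~\ref{lem:line}. Identify $D^2/\partial D^2$ with $\s^2$, preserving orientation and sending $\partial D^2$ to $x_0$.

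Define $\cE'$ to have fiber $H_x\otimes_\C Q_z$ over $(z,x)\in Z\times D^2$ and fiber $\R^6$ elsewhere, glued along $Z\times\partial D^2$ by $v\mapsto\rho(x_0)\otimes\Theta_zv$. Put
\[
F_{(z,x)}v=\rho(x)\otimes\Theta_zv
\]
on $Z\times D^2$, and let $F$ be the identity elsewhere. This field is continuous outside the open tube. Inside it, we have $\inner{\rho\otimes\Theta_zv}{\rho'\otimes\Theta_zv}=\inner{\rho}{\rho'}\|v\|^2$. Hence $\iota(F)\le1$.

By construction, $\cE'$ is pulled back from a bundle on $Y=(Z\times\s^2)/(Z\times\{x_0\})$ whose pullback to $Z\times\s^2$ is $H\otimes Q$. The reduced cohomology of $Y$, with coefficients in $\Z$ or $\Z/2$, is the summand $g\cdot H^*(Z)$ of $H^*(Z\times\s^2)$. The collapse map $\CP^3\to Y$ pulls $gu$ back to $f_!(u)$, where $f_!$ is the Gysin map. The Chern roots of $H\otimes Q$ are $g+2u_1$, $g+2u_2$ and $g$, so
\[
w_2(\cE')=f_!(1)\bmod2,\qquad p_1(\cE')=4f_!(u_1+u_2),\qquad e(\cE')=4f_!(u_1u_2).
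\]
Pairing with powers of $h$ and using $u_2^2=0$, we get $w_2=0$, $p_1=4h^2$ and $e=4h^3$. These are the classes of $T\CP^3$. By Lemma~\ref{lem:classify} in the appendix, $\cE'\cong T\CP^3$. Polar decomposition makes the isomorphism isometric, and it then carries $F$ to the required frame field.
\end{proof}

\subsection{All Other Shape Spaces}

\begin{proposition}\label{prop:lower}
If $n\ge2$ and $n\neq3$, then $\iota(\CP^n)=\sqrt2$.
\end{proposition}

\begin{proof}
If $n$ is even, the rank is divisible by four and $w_2^2=h^2\ne0$, so Theorem~\ref{thm:0mod4} applies. Let $n\ge5$ be odd, write $\cE=T\CP^n$, and suppose $\iota(\cE)<\sqrt2$. Take $H$, $Z$ and $V$ from Theorem~\ref{thm:2mod4}. Since $w_2(\cE)=0$, part (c) gives $c_1(H)=2ah$ for an integer $a$.

\emph{The case $n\ne7$.} Let $q:\RP^{2n+1}\to\CP^n$ send a real line to its complex span. Then $q^*\mathcal O(1)\cong\lambda\otimes\C$ has trivial square, so $q^*H$ is trivial. It follows that $q^*\cE$ is trivial over $q^{-1}(\CP^n\setminus Z)$ by (a), and over $q^{-1}(V)$ by (b). Shrink these two open sets to a closed cover $C_1,C_2$. The class
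\[
\xi=[q^*\cE]-2n=(2n+2)(\lambda-1)
\]
lifts to $KO(\RP^{2n+1},C_r)$ for $r=1,2$. So $\xi^2$ lifts to $KO(\RP^{2n+1},C_1\cup C_2)=0$. By Proposition~\ref{prop:Adams}, $\xi^2=-8(n+1)^2(\lambda-1)$, and therefore
\[
2^{\phi(2n+1)}\ \text{ divides }\ 8(n+1)^2 .
\]
If $n\equiv1\bmod4$, then $\phi(2n+1)=n+1\ge6$, while $8(n+1)^2$ is an odd multiple of $2^5$. If $n\equiv3\bmod4$, then $\phi(2n+1)=n$, and $2^n>8(n+1)^2$ for $n\ge11$. Both are contradictions.

\emph{The case $n=7$.} The virtual bundle $\cE-H^{\oplus7}$ is spin, and its class $\frac12p_1$ is
\[
\tfrac12(8-7\cdot4a^2)h^2=(4-14a^2)h^2 .
\]
By (a) and the observation after Proposition~\ref{prop:spin}, this class vanishes on $\CP^7\setminus Z$. Let $f:Z\to\CP^7$ be the inclusion, whose normal bundle is $f^*H^{\otimes2}$. By the Thom isomorphism, the sequence
\[
H^2(Z;\Z)\xrightarrow{\ f_!\ }H^4(\CP^7;\Z)\longrightarrow H^4(\CP^7\setminus Z;\Z)
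\]
is exact. So $(4-14a^2)h^2=f_!(u)$ for some $u\in H^2(Z;\Z)$. Define integers $r_k$ by $f_!(u^k)=r_kh^{k+1}$ for $0\le k\le5$. Then $r_0=4a$ and $r_1=4-14a^2$. The self-intersection and projection formulas give
\[
f_!(u)\,f_!(u^{k-1})=c_1(H^{\otimes2})\,f_!(u^k).
\]
As $h^7\neq0$, this means $r_1r_{k-1}=r_0r_k$ for $1\le k\le5$. Hence
\[
(4-14a^2)^5=(4a)^4\,r_5 .
\]
If $a$ is odd, the left side is an odd multiple of $2^5$ and the right side is divisible by $2^8$. If $a$ is even, the left side is an odd multiple of $2^{10}$ and the right side is divisible by $2^{12}$. This contradiction completes the proof.
\end{proof}

\subsection{Summary and Finite Sets of Basepoints}

\begin{theorem}\label{thm:main}
Let $T\ge2$. If $T\in\{2,4\}$, then $\iota(\s^{2T-1})=0$ and $\iota(\CP^{T-1})=1$, and both infima are attained. Otherwise, every frame field on the tangent bundle of $\s^{2T-1}$ or of $\CP^{T-1}$ has instability $\sqrt2$.
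\end{theorem}

\begin{proof}
These manifolds are simply connected, so their real line bundles are trivial. The spheres have odd dimension, and the statement about them follows from Theorem~\ref{thm:gap} and Proposition~\ref{prop:BM}. The bundle $T\CP^{T-1}$ has nonzero Euler class, so $\iota(\CP^{T-1})\ge1$ by Theorem~\ref{thm:gap}. Propositions~\ref{prop:upper} and~\ref{prop:lower} give the rest.
\end{proof}

In particular, the constant $1$ in Theorem~\ref{thm:gap} is sharp. We next show that the instability cannot be avoided by placing the discontinuities away from the basepoints in use. The \emph{wrapped} version of a Gaussian $\eta$ on $T_m\cM$ is the measure $\bar\eta=(\exp_m)_\#\eta$ on $\cM$, which is the population that $\eta$ models. Let $W_2^\cM$ be the $2$-Wasserstein distance on $\cM$.

\begin{corollary}\label{cor:finite}
Let $\cM$ be the unit sphere $\s^{2T-1}$ or its quotient $\CP^{T-1}$, where $T=3$ or $T\ge5$. Let $0<\varepsilon<\pi/2$, and let $X\subset\cM$ be a finite set whose open $\varepsilon$-balls cover $\cM$. For any frames $(F_x)_{x\in X}$ and any $\sigma>0$, there are rank-one Gaussians $\eta,\eta'$ of total variance $\sigma^2$, based at points of $X$, with
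\[
W_2^\cM(\bar\eta,\bar\eta')<2\varepsilon\qquad\text{and}\qquad MW_F(\eta,\eta')\ge\sqrt2\,\sigma .
\]
\end{corollary}

\begin{proof}
Extend each $F_x$ to a frame field $A_x$ on its $\varepsilon$-ball by radial parallel transport. By Theorem~\ref{thm:main} and Lemma~\ref{lem:atlas}, this is not a $0$-atlas. So $c(A_x,A_{x'})=0$ at some point $m$ of some overlap, and there is a unit vector $w\in T_m\cM$ with $A_x^{-1}w\perp A_{x'}^{-1}w$. Transport $w$ to $w_x\in T_x\cM$ and to $w_{x'}\in T_{x'}\cM$. Let $\eta,\eta'$ be the laws of $\sigma\zeta w_x$ and $\sigma\zeta w_{x'}$, with $\zeta$ standard normal. Since $F_x^{-1}w_x\perp F_{x'}^{-1}w_{x'}$, the covariance term in~\eqref{eq:W} equals $2\sigma^2$.

Parallel transport from $m$ to $x$ is the differential of an isometry that moves every point by at most $d_\cM(m,x)$. On the sphere, this is the rotation in the plane of the geodesic. On $\CP^{T-1}$, it is induced by the complex-linear extension of the rotation along a horizontal lift of the geodesic. Hence $\exp_x(\sigma\zeta w_x)$ lies within $d_\cM(m,x)<\varepsilon$ of $\exp_m(\sigma\zeta w)$, and likewise for $x'$. Using the same $\zeta$ for both gives the required coupling.
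\end{proof}

By continuity, the covariances can be made positive definite with an arbitrarily small loss in the second bound.

\section{Conclusion \& Discussion}\label{sec:conclusion}

Over a closed manifold, the formula of~\cite{W} can be made continuous precisely on sums of copies of a line bundle. On every other bundle it has a jump of at least the square root of the total variance. On planar preshape spheres and shape spaces, other than those of triangles and pentagons, every choice of frames puts some nearly identical Gaussians as far apart as Gaussians with orthogonal supports.

These are worst-case statements about the whole space. They do not affect data whose basepoints stay in a fixed compact subset of a punctured sphere, and they are consistent with the numerical examples of~\cite{W}. They also concern only distances of the form~\eqref{eq:W}, with exactly $d$ orthonormal vectors in each fiber. Embedding $\cE$ isometrically in a larger trivial bundle and comparing covariances there gives a continuous distance. This amounts to using a redundant Parseval frame field, as studied in~\cite{BKNS}. Our results show that continuity requires some such change to the formula.

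We have not determined the instability of the even spheres $\s^{2n}$ with $n\ge2$, which are not planar preshape spaces. Theorem~\ref{thm:gap} places it in $[1,\sqrt2]$.

\appendix
\section{Bundles of Rank Six on $\CP^3$}

The following is an instance of the classification of bundles over low-dimensional complexes (see~\cite{Wood}). We include a direct proof.

\begin{lemma}\label{lem:classify}
Two oriented real vector bundles of rank six on $\CP^3$ with $w_2=0$ are isomorphic if they have the same classes $p_1$ and $e$.
\end{lemma}

\begin{proof}
Both bundles are trivial on $\CP^1$, so their restrictions to $\CP^2$ are pulled back from $\CP^2/\CP^1=\s^4$. Oriented rank-six bundles on $\s^4$ are classified by $\pi_3(SO(6))\cong\Z$, on which $p_1$ is injective. Thus the restrictions to $\CP^2$ are isomorphic as oriented bundles.

The two classifying maps therefore differ by the action of an element of $\pi_6(BSO(6))=\pi_5(SO(6))$, through the pinch map $\CP^3\to\CP^3\vee\s^6$. Since $\pi_5(SO(7))=0$, the exact sequence of the fibration $SO(6)\to SO(7)\to\s^6$ shows that this element is $k[T\s^6]$ for some integer $k$. Its action changes the Euler number by $2k$, so $k=0$.
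\end{proof}

\end{document}
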